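\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\info}{\mathcal{I}}
\newcommand{\grset}{\mathcal{X}}
\newcommand{\srv}{\mathbf{s}}
\newcommand{\obs}{\boldsymbol{\omega}}
\newcommand{\dkl}{D_{\mathcal{KL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf A Short Proof of the Greedy Guarantee for\\
Online Active Perception with Limited Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that pays for its observations has to decide which of them to buy.
Ghasemi and Topcu make this decision with a generalized greedy rule, and their
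main theorem says that the rule collects at least a $1-1/\sqrt{e}$ fraction of
the optimal mutual information. We give a short, self-contained proof that
holds for every monotone submodular objective. The proof folds the budget
interval in half, so that a single linear differential inequality holds
throughout and one integration gives the constant. We also show, on an example
with three sensors, that the belief and value bounds deduced from the theorem
in the original paper are false as stated, and we prove versions with larger
constants.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A robot that is unsure of its state can often consult nearby sensors, but each
query uses power or bandwidth. Ghasemi and Topcu~\cite{ghasemi} model this
situation by a partially observable Markov decision process (POMDP) with a
sensing budget at every time step. Their algorithm buys sources in order of
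information gained per unit cost, skips those it can no longer afford, and
finally compares the result with the best single source. Their main
theorem~\cite[Theorem~1]{ghasemi}, on which the rest of their analysis is
built, gives this algorithm the approximation factor $1-1/\sqrt{e}$.

The difficulty in proving the theorem comes from expensive sources. Take the
budget to be $1$. As long as every optimal source is affordable, the greedy
rule gains value at a rate no smaller than its distance from the optimum. If
this lasted for half of the budget, the factor $1-e^{-1/2}$ would follow.
However, an optimal source that costs more than $1/2$ can become unaffordable
earlier, and then the bound on the rate can fail.

We restore the bound by adding the rate at expenditure $1-x$ to the rate at
expenditure $x\le 1/2$. If an optimal source is unaffordable at $x$, then all
the other optimal sources together cost less than $x$. They are therefore still
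affordable at $1-x$, and they force the sum of the two rates to be large. The
textbook integration then goes through on the folded interval $[0,1/2]$.

\subsection{Related Work}

Greedy selection under a knapsack constraint goes back to Wolsey~\cite{wolsey},
who obtained the factor $0.357$. Khuller \emph{et al.}~\cite{khuller} stated
the factor $1-1/\sqrt{e}\approx0.393$ for coverage functions, and Lin and
Bilmes~\cite{lin} stated it for monotone submodular functions. The theorem
in~\cite{ghasemi} is obtained by citing~\cite{lin}. The arguments in
both~\cite{khuller} and~\cite{lin} are now known to have a
gap~\cite{zhang,tang,kulik}: half of the budget need not be spent by the time
an optimal element is first rejected. The analysis of Cohen and
Katzir~\cite{cohen} gives $(e-1)/(2e-1)\approx0.387$, which falls just short.

The closest work is that of Tang \emph{et al.}~\cite{tang}, who closed the gap.
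Their proof of $1-1/\sqrt{e}$ in~\cite[Section~6.2]{tang} is the simplest
earlier proof that we know. It cuts the run at the first rejected optimal
element, applies a further greedy estimate to the residual function, and then
bounds the minimum of an auxiliary optimization problem. Longer analyses give
better factors. Tang \emph{et al.} reach $0.405$ with a nonlinear program in
seven variables, and Feldman \emph{et al.}~\cite{feldman} reach $0.427$ with a
numerically evaluated recursion. Kulik \emph{et al.}~\cite{kulik} show that the
ratio is at most $0.42945$. A recent preprint of Baliga \emph{et
al.}~\cite{baliga} determines it exactly, as about $0.42944$, by a
computer-assisted proof.

We borrow several ideas from this literature. Treating expenditure as continuous
time is standard, and so is inequality~\eqref{eq:basic} below; see
\cite[Lemma~4]{feldman} and \cite[Lemma~2.2]{kulik}. Charging one optimal
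element to the best singleton is also standard~\cite{cohen,feldman}, and the
progress made after a rejection is already used in~\cite{tang}. To our
knowledge, the pairing of $x$ with $1-x$ is new. It removes the need for a
stopping time, a residual function, a second greedy estimate, and an
optimization problem. We do not improve the factor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Problem Statement}\label{sec:pre}

This section fixes the notation and states the selection problem that the agent
solves at one time step.

\subsection{Preliminaries}

\subsubsection{Beliefs and Values}
The POMDP has a finite state set $S$, a reward function $R$, and a discount
factor $\gamma\in[0,1)$. We fix a time step and condition on the history,
including the last action. The state $\srv$ is then distributed according to
the current belief $b$. A value function has the form
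$V(b)=\sup_{\alpha\in\Gamma}\alpha\cdot b$, where every $\alpha\in\Gamma$
satisfies
\begin{equation*}
\norm{\alpha}_\infty\le M:=\frac{\max_{s,a}|R(s,a)|}{1-\gamma}.
\end{equation*}
In particular, $V$ is convex and $M$-Lipschitz in the $\ell_1$-norm. Entropy
$\ent$, mutual information $\info$, and Kullback--Leibler divergence $\dkl$ are
taken with natural logarithms.

\subsubsection{Set Functions}
For a finite set $\grset$ and $f:2^\grset\to\mathbb{R}$, write
$f_j(\iota)=f(\iota\cup\{j\})-f(\iota)$.

\begin{definition}
The function $f$ is monotone if $f_j(\iota)\ge0$ for all $j$ and $\iota$. It is
submodular if $f_j(\iota)\ge f_j(\iota')$ whenever $\iota\subseteq\iota'$ and
$j\notin\iota'$.
\end{definition}

If $f$ has both properties, then adding the elements of $J\setminus\iota$ to
$\iota$ one at a time gives
\begin{equation}\label{eq:sub}
f(J)\le f(J\cup\iota)\le f(\iota)+\sum_{j\in J\setminus\iota}f_j(\iota).
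\end{equation}

\subsection{Problem Statement}

Each source $j\in\grset=\{1,\ldots,n\}$ offers a finite-valued observation
$\obs^j$ at a cost $c_j>0$. For $\iota\subseteq\grset$, let
$\obs^\iota=(\obs^j)_{j\in\iota}$ and $c(\iota)=\sum_{j\in\iota}c_j$. Let
$b^\iota$ be the posterior belief given $\obs^\iota$.

\begin{problem}\label{pr:1}
Given a budget $\bar c>0$, call $\iota$ feasible if $c(\iota)\le\bar c$. Find a
feasible set $\iota^*$ that maximizes
\begin{equation}\label{eq:f}
f(\iota)=\info(\srv;\obs^\iota)=\ent(\srv)-\ent(\srv\mid\obs^\iota).
\end{equation}
\end{problem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Greedy Perception and the Folded Budget}\label{sec:alg}

We work under the same hypothesis as~\cite{ghasemi}.

\begin{assumption}\label{asmp:ind}
The observations $\obs^1,\ldots,\obs^n$ are conditionally independent given
$\srv$.
\end{assumption}

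\subsection{The Generalized Greedy Algorithm}

Algorithm~\ref{alg:gr} is the rule of~\cite{ghasemi} with cost exponent
$\beta=1$, the value for which the theorem is stated there. Ties may be broken
arbitrarily.

\begin{algorithm}[h]
\caption{Generalized greedy selection~\cite{lin,ghasemi}}\label{alg:gr}
\begin{algorithmic}[1]
\STATE $G\leftarrow\emptyset$, $U\leftarrow\grset$
\WHILE{$U\ne\emptyset$}
  \STATE Choose $k\in U$ maximizing $f_k(G)/c_k$.
  \STATE If $c(G)+c_k\le\bar c$, accept $k$: $G\leftarrow G\cup\{k\}$.
  \STATE $U\leftarrow U\setminus\{k\}$
\ENDWHILE
\RETURN a set $\iota^g$ that maximizes $f$ among $G$ and the feasible
singletons.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

The approximation guarantee depends on the observation model only through the
following well-known fact, which is also~\cite[Lemma~1]{ghasemi}.
Appendix~\ref{sec:lemma1} proves it.

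\begin{lemma}\label{lem:sub}
Under Assumption~\ref{asmp:ind}, the function~\eqref{eq:f} is monotone and
submodular, and $f(\emptyset)=0$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $\iota^*$
maximize $f$ among the feasible sets. Then the output of
Algorithm~\ref{alg:gr} satisfies
\begin{equation*}
f(\iota^g)\ge\left(1-\frac{1}{\sqrt e}\right)f(\iota^*).
\end{equation*}
In particular, under Assumption~\ref{asmp:ind},
\begin{equation*}
\info(\srv;\obs^{\iota^g})\ge
\left(1-\frac{1}{\sqrt e}\right)\info(\srv;\obs^{\iota^*}).
\end{equation*}
\end{theorem}

The complete proof is in Appendix~\ref{sec:thm1}. With $\bar c=1$, it follows
the total value $h(x)$ that the loop gains from the first $x$ and the last $x$
units of the budget. Unless the output is already worth $\frac37f(\iota^*)$,
this function satisfies $h+h'\ge f(\iota^*)$ on $[0,1/2]$, and integration
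gives the result.

Two further bounds are deduced from this theorem
in~\cite[Theorems~2 and~3]{ghasemi}. With $b^g=b^{\iota^g}$,
$b^*=b^{\iota^*}$, and $\delta=(2f(\iota^*)/\sqrt e)^{1/2}$, they read
\begin{equation}\label{eq:claimed}
\E\norm{b^g-b^*}_1\le\delta,\qquad \E[V(b^g)-V(b^*)]\le\delta M.
\end{equation}
The derivation applies the Pythagorean inequality for $\dkl$ to $b^*$, $b^g$,
and $b$. That inequality is available when $b^g$ is the information projection
of $b$ onto a convex set containing $b^*$, which need not be the case.
Section~\ref{sec:example} shows that both bounds in~\eqref{eq:claimed} can
fail. The other ingredients of the argument in~\cite{ghasemi}, namely Pinsker's
inequality and the Lipschitz bound on $V$, lead to the following replacement,
proved in Appendix~\ref{sec:thm2}.

\begin{theorem}\label{thm:val}
Let $f$ be given by~\eqref{eq:f}, and let
$\eta=\sqrt{2f(\iota^*)}=e^{1/4}\delta$. For every feasible set $\iota$,
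\begin{equation*}
\E\norm{b^g-b^\iota}_1\le2\eta,\qquad
\bigl|\E[V(b^g)-V(b^\iota)]\bigr|\le\eta M.
\end{equation*}
\end{theorem}

Here $\iota$ may be $\iota^*$ or a feasible set of largest expected value.
These two bounds use nothing about $\iota^g$ except its feasibility.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical Example}\label{sec:example}

We test~\eqref{eq:claimed} on an instance that can be solved by hand. The state
is uniform on $\{-1,1\}^3$ and never changes, and the POMDP's own observation
is constant. The actions are $a=\pm1$, and $R(s,a)=as_m$ for a fixed index $m$.
The optimal value function is thus $V(b)=M|\sum_s b(s)s_m|$. Three
conditionally independent sources are available, and source $j$ reports $s_j$
with probability $(1+\theta_j)/2$ and $-s_j$ otherwise. We take
\begin{equation*}
\theta=(0.021,\,0.020,\,0.007),\quad c=(12,11,2),\quad \bar c=13.
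\end{equation*}

The three pairs $(\srv_j,\obs^j)$ are independent, so $f$ is additive, and
\begin{equation*}
\theta_j^2\le 2f(\{j\})=\sum_{k\ge1}\frac{\theta_j^{2k}}{k(2k-1)}
\le\frac{\theta_j^2}{1-\theta_j^2}.
\end{equation*}
Hence the numbers $2\cdot10^6f(\{j\})$ lie in $[441,441.2]$, $[400,400.2]$, and
$[49,49.1]$, respectively. Source $1$ has both the largest value and the
largest value per unit cost, and no other source fits with it. Therefore
$\iota^g=\{1\}$. The unique optimum is $\iota^*=\{2,3\}$, so
$\delta^2\le449.3\cdot10^{-6}/\sqrt e$ and $\delta<0.017$.

For every outcome of the observations, the mean of the state is
$(\pm0.021,0,0)$ under $b^g$ and $(0,\pm0.020,\pm0.007)$ under $b^*$.
Comparing first coordinates and taking $m=1$, we obtain
\begin{align*}
\norm{b^g-b^*}_1&\ge0.021>\delta,\\
V(b^g)-V(b^*)&=0.021M>\delta M.
\end{align*}
Both bounds in~\eqref{eq:claimed} therefore fail. Reversing the sign of the
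second bound does not repair it. For $m=2$, where $\iota^*$ also maximizes the
expected value, $V(b^*)-V(b^g)=0.020M>\delta M$. All three violations persist
if information is measured in bits, since then $\delta<0.0199$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}

We proved the $1-1/\sqrt e$ guarantee for generalized greedy perception by
folding the budget interval at its midpoint. The exponent $1/2$ in the factor
is the length of the folded interval. We also corrected the accompanying bounds
on beliefs and values. It would be interesting to know whether another pairing
of expenditures gives the sharper factors of~\cite{feldman,baliga} without a
computer.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{appendices}

\section{Proof of Lemma 1}\label{sec:lemma1}

Clearly $f(\emptyset)=0$. For $j\notin\iota$, the chain rule and
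Assumption~\ref{asmp:ind} give
\begin{equation*}
f_j(\iota)=\info(\srv;\obs^j\mid\obs^\iota)
=\ent(\obs^j\mid\obs^\iota)-\ent(\obs^j\mid\srv).
\end{equation*}
The middle expression is nonnegative. The last expression is nonincreasing in
$\iota$, because further conditioning cannot raise entropy. \done

\section{Proof of Theorem 1}\label{sec:thm1}

Scale the costs so that $\bar c=1$. Let $v=f(\iota^g)$ and $v^*=f(\iota^*)$,
and let $G$ be the set at the end of the loop. Every subset of $G$ and every
feasible singleton has value at most $v$. Since $3/7>1-1/\sqrt e$, we may
assume that $7v\le3v^*$.

Place the members of $G$ end to end from $0$, in order of acceptance, giving
each source $k$ a right-open interval of length $c_k$. For $x\in[0,1]$, let
$G_x$ consist of the sources whose intervals end at or before $x$. Define the
rate $\rho(x)=f_k(G_x)/c_k$ if $x$ lies in the interval of $k$, and $\rho(x)=0$
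if $x\ge c(G)$. The integral of $\rho\ge0$ over the interval of $k$ is the gain
from accepting $k$, so
\begin{equation}\label{eq:int}
f(G_x)\le\int_0^x\rho(y)\,dy,\qquad f(G)=\int_0^1\rho(y)\,dy.
\end{equation}

Since $c(G_x)\le x$, a source $j\notin G_x$ with $c_j\le1-x$ cannot be rejected
while the current set is contained in $G_x$. Hence the loop accepts another
source after $G_x$, and $j$ is a candidate in that round. The greedy choice
gives $f_j(G_x)\le c_j\rho(x)$. By~\eqref{eq:sub}, every set $J$ whose members
each cost at most $1-x$ satisfies
\begin{equation}\label{eq:basic}
f(J)\le f(G_x)+c(J)\,\rho(x).
\end{equation}

We claim that, for $0\le x\le1/2$,
\begin{equation}\label{eq:fold}
f(G_x)+\rho(x)+\rho(1-x)\ge v^*.
\end{equation}
If every member of $\iota^*$ costs at most $1-x$, this follows
from~\eqref{eq:basic} with $J=\iota^*$. Otherwise, delete from $\iota^*$ a
member that costs more than $1-x$. The remaining set $J$ has $c(J)<x\le1/2$,
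and $f(J)\ge v^*-v$ by submodularity. Thus~\eqref{eq:basic} applies to $J$ both
at $x$ and at $1-x$, and yields
\begin{align*}
\rho(x)&\ge2\bigl(v^*-v-f(G_x)\bigr),\\
\rho(1-x)&\ge2\bigl(v^*-v-f(G_{1-x})\bigr).
\end{align*}
The left side of~\eqref{eq:fold} is therefore at least
\begin{equation*}
4v^*-4v-f(G_x)-2f(G_{1-x})\ge4v^*-7v\ge v^*,
\end{equation*}
which proves the claim.

Finally, let $h(x)=\int_0^x\bigl(\rho(y)+\rho(1-y)\bigr)\,dy$. This function is
continuous and piecewise linear, with $h(0)=0$. By~\eqref{eq:int},
$h(x)\ge f(G_x)$ and $h(1/2)=f(G)\le v$. Hence~\eqref{eq:fold} gives
$(e^xh(x))'\ge e^xv^*$ at all but finitely many points of $[0,1/2]$.
Integrating over this interval, we obtain $\sqrt e\,v\ge(\sqrt e-1)\,v^*$.
The statement about mutual information follows by Lemma~\ref{lem:sub}. \done

\section{Proof of Theorem 2}\label{sec:thm2}

Pinsker's inequality~\cite{cover} states that
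$\norm{p-q}_1^2\le2\dkl(p\|q)$ for probability distributions $p$ and $q$ on a
finite set. For every feasible $\iota$, we have
$\E\dkl(b^\iota\|b)=f(\iota)\le f(\iota^*)$. By Jensen's inequality,
$\E\norm{b^\iota-b}_1\le\eta$. The same holds for $\iota^g$, and the triangle
inequality gives the first bound.

Since $\E b^\iota=b$ and $V$ is convex and $M$-Lipschitz,
\begin{equation*}
V(b)\le\E V(b^\iota)\le V(b)+\eta M.
\end{equation*}
Thus $\E V(b^\iota)$ and $\E V(b^g)$ lie in a common interval of length
$\eta M$, which gives the second bound. \done

\end{appendices}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
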